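# Root-n estimation of a bounded mean under monotone single-index dropout with bounded hazard, for any number of visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse probability weights are especially unstable in longitudinal studies, where they are products of many estimated propensity scores. We estimate the mean of a bounded outcome when subjects drop out at random over $T$ visits and the score at each visit follows its own monotone single-index model in $p$ features. The links and index vectors are unknown and may change arbitrarily between visits. No model or smoothness condition is imposed on the covariate process or the outcome regressions.

We construct an imputation estimator with no tuning parameter. If the dropout hazard is at most $L\ge1$, its mean absolute error is at most $C\sqrt p\,L^2$ times the minimax risk with *known* propensity scores, for every $n$ and $T$. In particular, it is root-$n$ consistent uniformly in the number of visits. With no hazard bound and no overlap condition, the factor is at most $C\sqrt p\,T^2\log^2 n$. Some polynomial dependence on $L$, respectively $T$, is unavoidable. For fixed $L$ and $p$, an augmented version is semiparametrically efficient whenever its working single-index scores and working regressions are consistent, however slowly. By contrast, weighting by monotone scores fitted visit by visit can be inconsistent. The estimators are explicit, but we do not claim a polynomial-time implementation.

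**Keywords:** Defensive forecasting; Dropout; Inverse weighting; Longitudinal data; Minimax risk; Single-index model.

## 1. Introduction

In a longitudinal study, the decision to leave often depends on measurements taken after baseline. Consider $n$ subjects followed over $T$ visits. Let $X_t$ be the covariates at visit $t$, let $H_t=(X_1,\dots,X_t)$ be the history, and let $Y\in[0,1]$ be the final outcome. Put $\Delta_t=1$ if the subject remains after visit $t$, so that $1=\Delta_0\ge\Delta_1\ge\dots\ge\Delta_T$. We observe $X_t$ when $\Delta_{t-1}=1$, and $Y$ when $\Delta_T=1$. The target is $\mu=E(Y)$. Counting a departure from a treatment regime as a dropout gives the corresponding causal problem.

We assume that dropout is at random:
$$P(\Delta_t=1\mid \Delta_{t-1}=1,H_T,Y)=\pi_t(H_t).\tag{1}$$
Write $\Pi_t=\prod_{s\le t}\pi_s$, $w_t=1/\Pi_t$ and $\psi_t=E(Y\mid H_t)$. The inverse probability weighting estimator averages $\Delta_Tw_TY$, and its augmented version also uses the regressions $\psi_t$ ([1], [2]). Even for $T=1$, these estimators can behave badly when some fitted scores are small ([3]). Some restriction on the scores is needed if the regressions are left unrestricted ([4]).

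For $T=1$, Qin, Yu, Li, Liu and Chen [5] proposed to stabilize the weights with a monotone single-index model, fitted by the pool-adjacent-violators algorithm (PAVA). They proved efficiency when the score is bounded away from zero and the regression lies in a known class with entropy exponent below two. The missing outcomes in their application arise from dropout, which suggests using their model at every visit:
$$\pi_t(H_t)=\theta_t(\beta_t^\top h_t),\qquad t=1,\dots,T.\tag{2}$$
Here $h_t=h_t(H_t)\in\mathbb R^p$ is chosen by the analyst. The vectors $\beta_t$ and the nondecreasing links $\theta_t:\mathbb R\to[0,1]$ are unknown, and those of different visits are unrelated.

Model (2) has $T$ unknown functions and $T$ unknown directions, while there are at most $n$ dropouts. Under a bounded hazard, a typical visit supplies about $n/T$ of them. The biases of the separate fits then accumulate, and Example 1 shows that the resulting weights can be inconsistent. We ask whether $\mu$ can nevertheless be estimated almost as well as if the scores were known.

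Three lines of earlier work bear on this question.

- **One visit, with strict overlap.** Liu and Qin [6] and Xu and Otsu [7] study isotonic scores under smoothness conditions. Van der Laan et al. [8] obtain efficiency by isotonic calibration, given an outcome rate $o_p(n^{-1/6})$. The outcome model can be dispensed with by making fitted outcomes nearly unbiased against all candidate weights. This idea appears in Wang and Shah [9], Kim et al. [10] and, for general function classes, Gu [11], who builds on [12]. It is our starting point, and we claim no new rate for this case.
- **Many visits.** Root-$n$ theory is available under parametric or Cox models for dropout ([1], [13]). The additive hazard model also permits time-varying coefficients ([14]), since its linearity lets errors average over time. Nonparametric methods, in discrete time ([15]) or continuous time ([16]), require rate conditions on the estimated scores and regressions.
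- **Weak overlap.** When scores approach zero, the root-$n$ rate can be lost ([17]). Thresholded estimators for one visit are studied under tail conditions in [18] and [19].

We answer the question affirmatively. Theorem 2 is a finite-sample risk bound that holds throughout model (2). When $\pi_t\ge e^{-L/T}$, it shows that not knowing the scores costs at most a factor of order $pL^4$ in sample size, up to a universal constant in the risk, whatever $T$ is. Theorem 3 gives efficiency for fixed $L$ and $p$ from consistency of the working models alone. To our knowledge, neither result was previously available for a longitudinal model with unknown links.

Several tools are borrowed. The imputation rule is a form of defensive forecasting [20], with the multiplicative updates of [21]. We approximate halfspaces from a separate sample, as in [22], using the prediction rule of [23] and chaining in the spirit of [24]. Processing subjects in sequence to obtain a martingale follows [25], and writing an exponential as a Poisson average follows [26]. The new step is to combine a Poisson representation of the weights with identity (4) below. This reduces the whole problem to functions of about $L^2$ randomly chosen visits.

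Section 2 defines the estimators, Section 3 states their properties, and Section 4 gives three analytical examples. Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Estimation Methods

### 2.1. An Identity Linking Weighting and Imputation

Take any weights $u_t(H_t)$ with $u_0=1$, and any predictions $A_t(H_t)\in[0,1]$. The augmented score and the completed outcome are
$$U(u,A)=\Delta_Tu_TY+\sum_{t=1}^T(\Delta_{t-1}u_{t-1}-\Delta_tu_t)A_t,\qquad Z=\Delta_TY+\sum_{t=1}^T(\Delta_{t-1}-\Delta_t)A_t.\tag{3}$$
Thus $Z$ is the outcome if it is observed, and the last available prediction otherwise. We have
$$U(u,A)=Z+\sum_{t=1}^T(u_t-u_{t-1})\,r_t,\qquad r_t=\Delta_t(Z-A_t).\tag{4}$$
Indeed, with $t^*=\max\{t:\Delta_t=1\}$, both sides equal
$$u_{t^*}Z-\sum_{t\le t^*}(u_t-u_{t-1})A_t.\tag{5}$$

Suppose the residuals $r_t$ are nearly orthogonal, in the sample, to the increments of every truncated weight allowed by (2). Then the average of $Z$ is close to the augmented estimator that uses the true scores and the best truncation level. Neither has to be estimated. We now construct predictions with this property.

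### 2.2. Estimation Method for the Missing Outcomes

Let $n=3N$ and $v=p+1$. Divide the subjects into three folds of size $N$, called the *reference*, *training* and *imputation* folds. The training fold supplies arbitrary working regressions $\widehat\psi_t(H_t)\in[0,1]$. The choice $\widehat\psi_t\equiv1/2$ is allowed.

**Stage 1. Approximate the halfspaces.** By a halfspace we mean an open or closed halfspace of $\mathbb R^p$, the empty set, or $\mathbb R^p$.

Fix a visit $t$ and an integer $j\ge0$. Take the values $h_t$ of the first $\min(v4^j,N)$ reference subjects, replacing each unobserved value by an extra point that belongs to no halfspace. For a halfspace $B$, label these points by membership in $B$ and apply the one-inclusion prediction rule of [23] (Fact 2 in the Appendix). Call the resulting set $B^{[t,j]}$. Let $\mathcal B_{t,j}$ be the finite collection of all sets $B^{[t,j']}$ with $j'\le j$.

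**Stage 2. Define test functions.** For each visit $t$ we define two probability distributions. They serve only as averaging weights, so the estimator is not randomized.

(a) Draw $L\in\{1,2,4,\dots\}$ with probability $1/(2L)$. Draw $s_0$ uniformly from $I_t=((t-1)/T,t/T]$. Let $s_1,\dots,s_k$ be a Poisson process of rate $L^2$ on $(0,s_0)$, and put $t_l=\lceil Ts_l\rceil$, so that $t_0=t$. Let $Q_t$ be the law of $\xi=(L,t_0,\dots,t_k)$.

(b) For $M>0$, put $b=1+1/L$ and
$$\phi(c)=L\{\min(b^{c+1},M)-\min(b^c,M)\},\qquad c=0,1,\dots.$$
Then $0\le\phi(c)\le\min(b^c,M)$. An *elementary function* for $(\xi,M)$ has the form
$$f(H_t)=1_{B_0}(h_{t})\;\phi\Big(\sum_{l=1}^k1_{B_l}(h_{t_l})\Big).\tag{6}$$
Let $\mathcal F(\xi,M,j)$ consist of the zero function and all functions (6) with $B_l\in\mathcal B_{t_l,j}$.

(c) Given $\xi$, draw $\alpha\in\mathbb Z$ with probability $2^{-|\alpha|}/3$ and set $M=2^\alpha\sqrt N$. Draw $j\ge0$ with probability $2^{-j-1}$. Draw $a$ uniformly from $\{0,\dots,j\}$, and $f,f'$ independently and uniformly from $\mathcal F(\xi,M,j)$. Let $\rho_\xi$ be the law of the function
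$$g=2^a(f-f')/(2M),\quad\text{clipped to }[-1/2,1/2].\tag{7}$$

**Stage 3. Impute one subject at a time.** Go through the imputation fold in the order $i=1,\dots,N$. For each visit $t$, compute from the earlier subjects
$$K_{it}(g)=\prod_{i'<i}\{1+g(H_{i't})\,r_{i't}\},\qquad J_{it}=\prod_{i'<i}\big\{1+\tfrac12(\widehat\psi_t-A_{i't})(H_{i't})\,r_{i't}\big\}.$$
Define the functions
$$\gamma_{it}=\int\frac{\int g\,K_{it}(g)\,d\rho_\xi(g)}{1+\int K_{it}(g)\,d\rho_\xi(g)}\,dQ_t(\xi),\qquad A_{it}=\operatorname{clip}_{[0,1]}\big\{\widehat\psi_t+2(1+1/J_{it})\gamma_{it}\big\}.\tag{8}$$
Then obtain $Z_i$ from (3) and the residuals $r_{it}$ from (4). Since $r_{it}=0$ whenever $H_{it}$ is unobserved, only observed data are used.

Rotate the roles of the three folds, so that every subject receives a value $Z_i$. Our estimator is
$$\widehat\mu=\frac1n\sum_{i=1}^nZ_i\in[0,1].\tag{9}$$

### 2.3. Estimation Method for $\pi_t$

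Estimated scores are needed only for efficiency. Given scores $\widehat\pi_t$ from the training fold, let $\widehat w_t=1/\prod_{s\le t}\widehat\pi_s$. With the same rotation, put
$$\widehat\mu_{\rm aug}=\frac1n\sum_{i=1}^nU_i(\widehat w,A_i).\tag{10}$$

One choice of $\widehat\pi_t$ minimizes $\sum_i\Delta_{i,t-1}\{\Delta_{it}-\theta(\beta^\top h_{it})\}^2$ over $\beta$ and over nondecreasing $\theta$ with values in $[e^{-L/T},1]$, where $L$ is a known hazard bound. For a given $\beta$, this is the PAVA fit used in [5], clipped from below.

**Proposition 1.** *Under Conditions 1–3 in the Appendix, this choice satisfies*
$$\sum_{t=1}^TE|\widehat\pi_t(H_t)-\pi_t(H_t)|\le C_L\,(pT/n)^{1/4},$$
*where $H_t$ is the history of a new subject and $C_L$ depends only on $L$.*

## 3. Finite-Sample and Asymptotic Behavior of the Estimators

We first describe what is possible with known scores. Fix the law of $H_T$ and the functions $\pi_1,\dots,\pi_T$, and let
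$$\mathcal R_n=\inf_{\widetilde\mu}\ \sup\ E|\widetilde\mu-\mu|.$$
The supremum is over all conditional laws of $Y\in[0,1]$ given $H_T$. The estimator $\widetilde\mu$ may use both the scores and the law of $H_T$.

For real $m>0$, let $\omega(m)$ be the unique solution in $(0,1]$ of
$$\omega=E\min\{1,\ w_T/(m\omega)\}.\tag{11}$$
Expectations involving $w_T$ refer to the history in the absence of dropout, and $w_T=\infty$ is allowed.

**Theorem 1.** *Under Condition 1, $\ \omega(n)/32\le\mathcal R_n\le2\omega(n)$.*

This benchmark follows from standard truncation and two-point arguments. To state the main result, define
$$\tau(L)=P\big\{\min_{t\le T}\pi_t(H_t)<e^{-L/T}\big\}.$$
If the study has unit length, $-T\log\pi_t$ is the dropout hazard. So $\tau(L)$ is the probability that the hazard ever exceeds $L$.

**Theorem 2.** *Assume Conditions 1 and 2, that is, $Y\in[0,1]$ and (1)–(2) hold. There is a universal constant $C$ such that, for all $n=3N$, $T$ and $p$, and all working regressions,*
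$$E|\widehat\mu-\mu|\ \le\ \inf_{L\ge1}\Big\{C\,\omega\Big(\frac{n}{pL^4}\Big)+\tau(L)\Big\}.$$

**Corollary 1.** *Under Conditions 1 and 2, the following hold with a universal constant $C$.*

*(P1) If $\pi_t\ge e^{-L/T}$ almost surely for all $t$, where $L\ge1$, then*
$$E|\widehat\mu-\mu|\le C\sqrt p\,L^2\,\mathcal R_n\qquad\text{and}\qquad E|\widehat\mu-\mu|\le CL^2\sqrt{\frac{p\,E(w_T)}{n}}\le CL^2\sqrt{\frac{p\,e^L}{n}}.$$

*(P2) With no lower bound on the scores,*
$$E|\widehat\mu-\mu|\le C\sqrt p\,T^2(\log n)^2\,\mathcal R_n.$$

**Remark 1.** The number of visits does not appear in (P1). The bound applies when $T$ far exceeds $n$, so that most visits see no dropout. The estimator does not use $L$.

**Remark 2.** The comparison with $\mathcal R_n$ holds separately for each covariate law and each sequence of scores. The weights, and with them $\mathcal R_n$, can grow exponentially with the length of follow-up. The further cost of not knowing them is only polynomial.

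**Remark 3.** The proof of Theorem 2 uses (2) only through the fact that the sets $\{\pi_t<c\}$ lie in a known class of VC dimension at most $p+1$. Subject to measurability, any other such class can replace the halfspaces.

Now let $\varphi=U(w,\psi)-\mu$. When the full-data law is unrestricted, this is the efficient influence function, whether the scores are known, modelled or unrestricted ([1], [27]). In the next theorem, $T$ and the law of the data may vary with $n$.

**Theorem 3.** *Fix $p$ and $L$, and assume Conditions 1–4. Then*
$$\sqrt n(\widehat\mu_{\rm aug}-\mu)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_p(1).$$
*Let $\widehat s^{\,2}$ be the sample variance of the summands in (10). If $\operatorname{Var}(\varphi)$ is bounded away from zero, then $\sqrt n(\widehat\mu_{\rm aug}-\mu)/\widehat s$ converges in law to $N(0,1)$.*

**Remark 4.** Condition 4 asks for consistency, with no rate for either working model and no product condition. By Proposition 1, the condition on the scores can always be met when $T=o(n)$.

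For a fixed law with fixed $T$ and Euclidean covariates, the condition on the regressions can always be met too. Starting from $\widehat\psi_{T+1}=Y$, regress $\widehat\psi_{t+1}$ on $H_t$ by nearest neighbours among subjects with $\Delta_t=1$, using a separate subsample for each $t$. These smoothers are universally consistent and bounded in $L_2$ ([28]), so consistency follows by backward induction. For fixed $T$ and a known positive lower bound on the scores, (10) is therefore efficient at every such law in model (2).

## 4. Examples

**Example 1. Fitting the model visit by visit can fail.** Let $X$ be a baseline Bernoulli$(1/2)$ covariate, let $Y=X$, and let $\pi_t\equiv e^{-1/T}$. Take $h_t=1-X$ and suppose that $\beta_t=1$ is known. Fit each $\theta_t$ by PAVA among the subjects at risk, and let $T/n^2\to\infty$. With probability tending to one, no visit has two dropouts and neither group is exhausted.

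Suppose $n_0$ and $n_1$ subjects with $X=0$ and $X=1$ are at risk. If a subject with $X=1$ leaves, the fitted score of that group is $1-1/n_1$, and its total weight is unchanged. If a subject with $X=0$ leaves, PAVA pools the groups. The total weight of the group $X=1$ is then multiplied by $1+1/(n_0+n_1-1)$.

The sum of $1/(n_0+n_1-1)$ over all dropouts converges to $1$. Dropout is independent of $X$, so the sum over dropouts with $X=0$ converges to $1/2$. The weighting estimator therefore converges in probability to $e^{1/2}/2\approx0.82$, although $\mu=1/2$. Corollary 1 gives $E|\widehat\mu-\mu|\le Cn^{-1/2}$.

**Example 2. A polynomial factor is necessary.** We adapt the argument of [4]. Let $T=100n^2$, let $X$ be uniform on $\{1,\dots,T\}$, and take $h_t=1\{X\ne t\}$. A subject can leave only at visit $X$, and remains with probability $\pi(X)$. Model (2) holds with $p=1$. Let $Y$ be Bernoulli with mean $\psi(X)$.

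Under a first law, $\pi\equiv\psi\equiv1/2$, so $\mu=1/2$. Under a prior, the pairs $(\pi(x),\psi(x))$ are independent, and equal $(1/4,1)$ or $(3/4,1/3)$ with equal probability. Then $E|\mu-2/3|\le1/30$.

Given that the $X_i$ are distinct, the data have the same law in both cases. The total variation distance is therefore at most $1/200$, and every estimator has maximum risk at least
$$\tfrac12\big\{\tfrac16(1-\tfrac1{200})-\tfrac1{30}\big\}>\tfrac1{16}.$$
Yet $w_T\le4$, so $\mathcal R_n\le2n^{-1/2}$ for all these laws. Here $L=T\log4$. Hence the power $2$ of $L$ in (P1), and of $T$ in (P2), cannot be replaced by any power below $1/4$.

**Example 3. Unbounded hazards.** Let $p$ be fixed and $-T\log\pi_t=\exp(\beta_t^\top h_t)$, a Cox-type model with arbitrary time-varying coefficients. Suppose $P(\max_t\beta_t^\top h_t>x)\le c_1e^{-c_2x^2}$ for $x>0$, with constants free of $T$. Taking $L=\exp\{(\log n/c_2)^{1/2}\}$ gives $\tau(L)\le c_1/n$. By Theorems 1 and 2 and (13) below, $E|\widehat\mu-\mu|\le n^{o(1)}\mathcal R_n$ uniformly in $T$, even if $E(w_T)=\infty$.

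## 5. Concluding remarks

The monotone single-index model of [5] remains informative even when there are too many visits to fit it. Under a bounded hazard, it is enough for root-$n$ estimation of a bounded mean, provided it is used to constrain the imputed outcomes.

The results have three limitations. The sums in (8) are very large, and we give neither an efficient implementation nor numerical evidence. The best powers of $L$ and $p$ are not determined. Finally, when $T$ is of order $n$ or larger, Theorem 2 still gives the root-$n$ rate under a bounded hazard, but Theorem 3 applies only if further structure makes the scores consistently estimable. We do not know whether efficiency is always attainable in that regime.

## Appendix: Proofs of Theorems

### Technical Conditions

**Condition 1.** The subjects are independent and identically distributed, $Y\in[0,1]$, and (1) holds. Equivalently to (1), $E(\Delta_t\mid H_T,Y)=\Pi_t$ for all $t$.

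**Condition 2.** The scores satisfy (2).

**Condition 3.** For some $L\ge1$, $\pi_t\ge e^{-L/T}$ almost surely for all $t$.

**Condition 4.** The functions $\widehat\pi_t$ and $\widehat\psi_t$ depend only on the training fold. Each $\widehat\pi_t$ has the form (2), with values in $[e^{-L/T},1]$. In each rotation, for the history of a new subject,
$$\epsilon_n=\sum_{t=1}^TE|\widehat\pi_t-\pi_t|\to0,\qquad \delta_n=\frac1T\sum_{t=1}^TE(\widehat\psi_t-\psi_t)^2\to0.$$
Each term of $\epsilon_n$ is at most $L/T$, so both requirements concern an average error over the visits.

### Preliminaries

We write $\lesssim$ for inequality up to a universal constant. The operator $\mathbb P$ integrates over a new subject, with all fitted functions held fixed. It suffices to treat one rotation. Let $\mathcal G_i$ be generated by the reference fold, the training fold and the imputation subjects before $i$. The functions $A_{it}$ are $\mathcal G_i$-measurable. Put
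$$S_t(f)=\sum_{i=1}^Nf(H_{it})\,r_{it}.$$

We use three known facts. Halfspaces have VC dimension $v$.

**Fact 1** (Sauer's lemma; see [29]). A class of VC dimension at most $v$ induces at most $(em/v)^v$ labellings of any set of at most $m$ points, where $m\ge v$.

**Fact 2** ([23]). For such a class there is a rule, the one-inclusion rule, that maps a labelled sample to a set and has the following property. For every distribution and every $B$ in the class, the set computed from $m$ independent points labelled by $B$ misclassifies a new point with probability at most $2v/m$, averaged over the sample.

**Fact 3** (Dudley's bound; see [29]). For such a class, fixed points $x_1,\dots,x_m$ and independent random signs $\varepsilon_i$, we have $E\sup_B|\sum_i\varepsilon_i1_B(x_i)|\lesssim\sqrt{vm}$.

Facts 1 and 2 give, for every halfspace $B$ chosen independently of the reference fold,
$$|\mathcal B_{t,j}|\le2(e4^j)^v,\qquad E\,\mathbb P\{\Delta_{t-1}=1,\ h_t\in B\,\triangle\,B^{[t,j]}\}\le2(4^{-j}+v/N).\tag{12}$$

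The right side of (11) is continuous and nonincreasing in $\omega$, is at most $1$, and tends to $1$ as $\omega\downarrow0$. So the solution exists and is unique. It is nonincreasing in $m$ and nondecreasing in $w_T$. For $m,c\ge1$,
$$m^{-1/2}\le\omega(m)\le\{E(w_T)/m\}^{1/2},\qquad \omega(m/c)\le\sqrt c\,\omega(m).\tag{13}$$
The first two bounds follow from $\min\{1,1/(m\omega)\}\le\omega\le E(w_T)/(m\omega)$. The third follows from $\min(1,\sqrt c\,x)\le\sqrt c\min(1,x)$ and holds for every $m>0$. Also $\omega(m)=1$ for $m\le1$.

### Proof of Theorem 1

Write $\omega=\omega(n)$, $M=n\omega$ and $g=\min(1,w_T/M)$, so that $Eg=\omega$. The average of $\Delta_T\min(w_T,M)Y$ has absolute bias at most $P(w_T>M)\le\omega$. Its variance is at most $E\min(w_T,M)/n=\omega^2$. This gives the upper bound.

For the lower bound, let $Y$ given $H_T$ be Bernoulli with mean $1/2\pm g/4$. The two values of $\mu$ differ by $\omega/2$. The Kullback–Leibler divergence between the two laws of the observed sample is at most
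$$\tfrac43\,nE(\Pi_Tg^2)\le\tfrac43\,n\,E(g)/M=\tfrac43.$$
By the Bretagnolle–Huber inequality ([30]), their densities $p_\pm$ satisfy $\int\min(p_+,p_-)\ge e^{-4/3}/2$. The larger of the two risks is therefore at least $\omega e^{-4/3}/8\ge\omega/32$. ∎

### Proof of Theorem 2

We need three lemmas. The first holds for every realization of the data.

**Lemma 1.** *For each $t$ there are numbers $D_t(\xi)\ge0$ with $\int D_t\,dQ_t\le\log4$ such that, for every $\xi$ and every atom $g$ of $\rho_\xi$,*
$$S_t(g)\le\sum_i\Delta_{it}\,g(H_{it})^2+D_t(\xi)+\log(1/\rho_\xi\{g\}).\tag{14}$$
*Moreover, with all functions evaluated at $H_{it}$,*
$$\sum_i(\widehat\psi_t-A_{it})\,r_{it}\le\tfrac12\sum_i\Delta_{it}(\widehat\psi_t-A_{it})^2+3.\tag{15}$$

*Proof.* Drop the subscript $t$. Let $W_i(\xi)=1+\int K_i\,d\rho_\xi$ and
$$\Phi_i=\log(1+J_i)+\int\log W_i\,dQ,\qquad c_i=J_i/(1+J_i).$$
Since $\log(1+x)\le x$,
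$$\Phi_{i+1}-\Phi_i\le\{\tfrac12c_i(\widehat\psi-A_i)+\gamma_i\}\,r_i=\tfrac12c_i\Delta_i\,(\widehat\psi+2\gamma_i/c_i-A_i)(Z_i-A_i).$$
The last expression is nonpositive, because $A_i$ is the projection of $\widehat\psi+2\gamma_i/c_i$ on $[0,1]$ and $Z_i\in[0,1]$. This holds however $Z_i$ depends on the predictions at other visits.

Thus $\Phi_{N+1}\le\Phi_1=\log4$, and both terms of $\Phi_{N+1}$ are nonnegative. Set $D(\xi)=\log W_{N+1}(\xi)$. Then $\rho_\xi\{g\}K_{N+1}(g)\le e^{D(\xi)}$ and $J_{N+1}\le4$. Take logarithms, and use $r_i^2\le\Delta_i$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

The second lemma passes from the test functions to exact halfspaces.

**Lemma 2.** *Fix $t$, $\xi$, $M=2^\alpha\sqrt N\ge1$ with $\alpha\in\mathbb Z$, and $\sigma\in(0,1]$. Let $f$ be an elementary function for $(\xi,M)$ whose sets are halfspaces. Let $f'$ be another such function, or zero. Both may depend on the training fold. Then*
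$$E|S_t(f-f')|\lesssim\frac NM\big\{E\,\mathbb P\Delta_t(f-f')^2+\sigma^2\big\}+M\Gamma,$$
*where*
$$\Gamma=|\alpha|+E D_t(\xi)+v(k+1)\Big\{\frac kL+\log\frac{2(k+1)}\sigma\Big\}.$$

*Proof.* All elementary functions for $(\xi,M)$ take values in $[0,F]$, where $F=\min(M,b^k)$. Let $j_0$ be the least integer with $4^{j_0}\ge(k+1)F^2/\sigma^2$. Since $\log b\le1/L$,
$$1\le j_0+1\lesssim k/L+\log\{2(k+1)/\sigma\}.$$
Obtain $f_a$ from $f$ by replacing each $B_l$ with $B_l^{[t_l,j_0+a]}$. Define $f'_a$ in the same way, with $f'_a=0$ if $f'$ is zero. By (12) and a union bound,
$$E\,\mathbb P(\Delta_t=1,f_a\ne f)\le\zeta_a:=2\sigma^24^{-a}/F^2+2(k+1)v/N,$$
and likewise for $f'$. Let $a^*\ge0$ be the integer with $2^{a^*}\le M/F<2^{a^*+1}$.

Suppose $0\le a\le a^*$ and $d$ is a difference of two members of $\mathcal F(\xi,M,j_0+a)$. The functions $\pm2^ad/(2M)$ are bounded by $1/2$, so they are atoms of $\rho_\xi$. By (12), the logarithm of the reciprocal of their mass is $\lesssim|\alpha|+v(k+1)(j_0+a+1)$. If $d$ does not depend on the imputation fold, (14) therefore gives
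$$E|S_t(d)|\lesssim\frac{2^aN}{M}\,E\,\mathbb P\Delta_td^2+(a+1)2^{-a}M\Gamma.\tag{16}$$

First apply (16) with $a=0$ and $d=f_0-f'_0$. We have $E\,\mathbb P\Delta_td^2\le3E\,\mathbb P\Delta_t(f-f')^2+6F^2\zeta_0$ and $F\le M$, so this term obeys the stated bound.

Next take $d=f_a-f_{a-1}$ for $1\le a\le a^*$. Then $E\,\mathbb P\Delta_td^2\le2F^2\zeta_{a-1}$, and
$$\sum_{a=1}^{a^*}E|S_t(f_a-f_{a-1})|\lesssim\sum_{a=1}^{a^*}\Big\{\frac{2^{-a}N\sigma^2}M+\frac{2^aF^2(k+1)v}M\Big\}+M\Gamma\lesssim\frac{N\sigma^2}M+M\Gamma.$$

Finally, since $4^{-a^*}\le2F/M$,
$$E|S_t(f-f_{a^*})|\le NF\zeta_{a^*}\le4N\sigma^2/M+2M(k+1)v.$$
The last two bounds also hold for $f'$. Adding the terms proves the lemma. ∎

The third lemma expresses truncated weights through elementary functions. Fix $L\in\{1,2,4,\dots\}$ and $M\ge1$. For a given history, put
$$\lambda_t=\min(L,-T\log\pi_t),\qquad \Lambda(s)=\int_0^s\lambda_{\lceil Tx\rceil}\,dx,\qquad w^*=e^{\Lambda(1)}\le\min(w_T,e^L).$$
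Let $\nu_x$ be a Poisson variable with mean $Lx$, and define
$$G(x)=E\min(b^{\nu_x},M),\qquad u_t=G\{\Lambda(t/T)\}.$$

Draw $\xi$ from $Q_t$ conditionally on this value of $L$, together with independent marks $y_0,\dots,y_k$ uniform on $(0,L)$. Let $E^*$ denote expectation over these draws. Let $f^{(t)}$ be the function (6) with
$$B_l=\{x:-T\log\theta_{t_l}(\beta_{t_l}^\top x)>y_l\}.$$
These sets are halfspaces, because the links are monotone.

**Lemma 3.**

*(a) We have $1=u_0\le\dots\le u_T\le\min(w^*,M)$, and $q_t=\Pi_tu_t$ is nonincreasing in $t$.*

*(b) The function $e^x-G(x)$ is nondecreasing and vanishes at $0$. On $[0,L]$ it is at most $\min(e^{2x}/M,\ e^{3x+4}/M^2)$.*

*(c) For every history,*
$$u_t-u_{t-1}=\frac LT\,E^*f^{(t)},\qquad \frac LT\sum_{t=1}^T\Pi_t\,E^*\{f^{(t)}\}^2\le4\min(w^*,M).$$

*Proof.* The Poisson generating function gives $Eb^{\nu_x}=e^x$. For $x\le L$ it also gives $Eb^{2\nu_x}\le e^{2x+1}$ and $Eb^{3\nu_x}\le e^{3x+4}$. Differentiating the Poisson probabilities yields $G'(x)=E\phi(\nu_x)$. Hence
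$$0\le G'\le G\le\min(e^x,M).$$
In particular $u_t/u_{t-1}\le e^{\lambda_t/T}\le1/\pi_t$, which proves (a).

The inequality $G'\le e^x$ gives the monotonicity in (b). The bounds follow from $e^x-G(x)=E(b^{\nu_x}-M)_+$ and $(z-M)_+\le\min\{z^2/(4M),z^3/M^2\}$.

For (c), condition on $s_0$. A point $s_l$ contributes to the count in (6) with probability $\lambda_{t_l}/L$. By thinning, the count is Poisson with mean $L\Lambda(s_0)$. It is independent of $1_{B_0}(h_t)$, whose mean is $\lambda_t/L$. Therefore
$$\frac LT\,E^*f^{(t)}=\int_{I_t}\lambda_t\,G'\{\Lambda(s)\}\,ds=u_t-u_{t-1}.$$
Since $\Pi_t\le e^{-\Lambda(s)}$ for $s\in I_t$, the same calculation bounds the sum in (c) by
$$\int_0^{\Lambda(1)}e^{-x}\min(e^{2x+1},M^2)\,dx.$$
This is at most $ew^*$. Splitting the integral at $\log M$ shows that it is also at most $(e+1)M$. ∎

We now prove Theorem 2. By (13), and because $\tau$ is nonincreasing, we may round $L$ up to a power of two. Take $M=2^\alpha\sqrt N\ge1$, and put
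$$\eta(M)=E\min(1,w^*/M)\ge1/M.$$
With the weights of Lemma 3 and $U_i=U_i(u,A_i)$, identity (4) gives
$$\frac1N\sum_iZ_i-\mu=\frac1N\sum_i(U_i-\mu)-\frac1N\sum_tS_t(u_t-u_{t-1}).\tag{17}$$

*Bias of the first term.* By (3) and Condition 1,
$$E(U_i\mid\mathcal G_i)-\mu=\mathbb P\sum_t(q_{t-1}-q_t)(A_{it}-Y).$$
By Lemma 3(a), its absolute value is at most $E(1-q_T)$. Outside an event of probability $\tau(L)$ we have $\Pi_T=1/w^*$, and then $1-q_T\le\min(1,w^*/M)$ by Lemma 3(b). Thus
$$|E(U_i\mid\mathcal G_i)-\mu|\le\eta(M)+\tau(L).$$

*Variance of the first term.* By (5), $|U_i|\le u_{t^*}$. Since $q_t\le1$,
$$Eu_{t^*}^2=1+\sum_tE\,\Pi_t(u_t^2-u_{t-1}^2)\le1+2\sum_tE(u_t-u_{t-1})\le2M\eta(M).$$
The variables $U_i-E(U_i\mid\mathcal G_i)$ are martingale differences. Their average has mean absolute value at most $\{2M\eta(M)/N\}^{1/2}\le\eta(M)+M/N$.

*The second term.* By Lemma 3(c), its mean absolute value is at most
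$$\frac L{NT}\sum_tE^*E|S_t(f^{(t)})|.$$
Apply Lemma 2 with $f'=0$ and $\sigma^2=1/L$. The chosen value of $L$ has $Q_t$-probability $1/(2L)$, so $E^*D_t\le2L\log4$. The number $k$ is stochastically at most a Poisson variable with mean $L^2$, and $\log(k+1)\le\log L+(k+1)/L$. Hence $E^*\Gamma\lesssim|\alpha|+vL^3$. The second inequality of Lemma 3(c) now bounds the display by a constant times
$$\frac{4M\eta(M)+1}M+\frac{ML(|\alpha|+vL^3)}N.$$

Combining the three bounds in (17),
$$E\Big|\frac1N\sum_iZ_i-\mu\Big|\le\tau(L)+C\Big\{\eta(M)+\frac{M(L|\alpha|+vL^4)}N\Big\}.\tag{18}$$

*Choice of $M$.* Put $m=N/(vL^4)$. We show that the left side of (18) is at most $\tau(L)+C\omega(m)$. This is trivial if $m<1$.

Otherwise, let $\omega^*\le\omega(m)$ solve (11) with $w^*$ in place of $w_T$. Choose $\alpha$ so that $m\omega^*\le M<2m\omega^*$. By (13), $\sqrt m\le M\le2\sqrt{me^L}$. Thus $M\ge1$ and $|\alpha|\lesssim L+\log(vL^4)\lesssim vL$. Also $\eta(M)\le\eta(m\omega^*)=\omega^*$ and $M/m\le2\omega^*$. The expression in braces in (18) is therefore $\lesssim\omega^*$.

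Since $m\ge n/(6pL^4)$, (13) gives $\omega(m)\le\sqrt6\,\omega\{n/(pL^4)\}$. Averaging the three rotations completes the proof. ∎

### Proof of Corollary 1

By (13) and Theorem 1, $\omega\{n/(pL^4)\}\le\sqrt p\,L^2\omega(n)\le32\sqrt p\,L^2\mathcal R_n$. Under (P1), $\tau(L)=0$ and $\omega(n)^2\le E(w_T)/n\le e^L/n$.

For (P2), take $L=T\log n$. Then $\tau(L)\le P(w_T>n)\le\omega(n)$, where the last step uses (11) and $n\omega(n)\le n$. ∎

### Proof of Theorem 3

Here $C$ may depend on $L$ and $p$. Increasing $L$ preserves the conditions, so assume it is a power of two. Now $w_t=e^{\Lambda(t/T)}$. Define $\widehat\lambda_t$, $\widehat\Lambda$, $\widehat u_t$ and $\widehat f^{(t)}$ from the $\widehat\pi_t$, using the same $\xi$ and the same marks. Put
$$\bar d=\frac1T\sum_t|\widehat\lambda_t-\lambda_t|\le L,\qquad\text{so that}\qquad E\bar d\le e^L\epsilon_n.$$

*Step 1: replacing $\widehat w$ by $w$.* Let $\sigma^2=\epsilon_n+n^{-1/4}$, and choose $\alpha$ with $\sigma\sqrt N\le M<2\sigma\sqrt N$. For large $n$ we have $\sigma\le1$, $M\ge1$ and $|\alpha|\le C\log(2/\sigma)$.

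By Lemma 3(b), the increments of $w_t-u_t$ are nonnegative and sum to at most $C/M^2$. The same holds for $\widehat w_t-\widehat u_t$. So (4) and Lemma 3(c) give
$$E\Big|\frac1N\sum_i\{U_i(\widehat w,A_i)-U_i(w,A_i)\}\Big|\le\frac C{M^2}+\frac L{NT}\sum_tE^*E|S_t(\widehat f^{(t)}-f^{(t)})|.\tag{19}$$

For a fixed history,
$$(\widehat f^{(t)}-f^{(t)})^2\le b^{2k}\sum_{l=0}^k1\{h_{t_l}\in B_l\,\triangle\,\widehat B_l\}.$$
Given $\xi$, the $l$th indicator has mean $|\widehat\lambda_{t_l}-\lambda_{t_l}|/L$. Extending the Poisson process to $(0,1)$ can only increase the bound. After this extension, $k$ is Poisson with mean $L^2$ and the points are conditionally uniform. Hence
$$E^*(\widehat f^{(t)}-f^{(t)})^2\le C\big(|\widehat\lambda_t-\lambda_t|+\bar d\big).$$
By Lemma 2, the right side of (19) is at most
$$C\Big\{\frac1{M^2}+\frac{\sigma^2}M+\frac{M\log(2/\sigma)}N\Big\}\le Cn^{-3/4}+\frac{C\sigma\log(2/\sigma)}{\sqrt n}=o(n^{-1/2}).$$

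*Step 2: consistency of the predictions.* For $\mathcal G_i$-measurable functions $g_i$, write $\|g\|_t^2=N^{-1}\sum_iE\{\Delta_{it}\,g_i(H_{it})^2\}$. Put
$$a_t=\|A_t-\psi_t\|_t^2,\qquad d_t=\|\widehat\psi_t-\psi_t\|_t^2,\qquad V_{it}=E(Z_i\mid\mathcal G_i,H_{it},\Delta_{it}=1).$$
Take expectations in (15), write $V_t-A_t=(V_t-\widehat\psi_t)+(\widehat\psi_t-A_t)$, and apply the Cauchy–Schwarz inequality. This gives
$$\tfrac12\|A_t-\widehat\psi_t\|_t^2\le\|A_t-\widehat\psi_t\|_t\,\|V_t-\widehat\psi_t\|_t+3/N.$$
Hence $\|A_t-\widehat\psi_t\|_t^2\le4\|V_t-\widehat\psi_t\|_t^2+12/N$, and
$$a_t\le16\|V_t-\psi_t\|_t^2+18d_t+24/N.\tag{20}$$

Condition 1 implies $E(Y\mid H_s,\Delta_1,\dots,\Delta_s)=\psi_s$. Therefore
$$V_{it}-\psi_t=E\Big\{\sum_{s>t}(\Delta_{i,s-1}-\Delta_{is})(A_{is}-\psi_s)\ \Big|\ \mathcal G_i,H_{it},\Delta_{it}=1\Big\}.$$
At most one summand is nonzero. Moreover, $(1-\pi_s)/\pi_s\le\kappa:=e^{L/T}-1\le C/T$. Jensen's inequality then gives $\|V_t-\psi_t\|_t^2\le\kappa\sum_{s>t}a_s$. Substituting in (20),
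$$\sum_{s\ge t}a_s\le(1+16\kappa)\sum_{s>t}a_s+18d_t+24/N.$$
Since $(1+16\kappa)^T\le C$, iteration yields $T^{-1}\sum_ta_t\le C(\delta_n+1/N)\to0$.

*Step 3: replacing $A_i$ by $\psi$.* Let
$$\chi_i=U_i(w,A_i)-U_i(w,\psi)=\sum_t(\Delta_{i,t-1}w_{t-1}-\Delta_{it}w_t)(A_{it}-\psi_t).$$
Given $\mathcal G_i$ and the full data of subject $i$, the process $\Delta_{it}w_t$ is a martingale in $t$. Its increments have variance $w_t-w_{t-1}\le\kappa e^{2L}\Pi_t$. Thus $E(\chi_i\mid\mathcal G_i)=0$, and
$$E\Big(\frac1{\sqrt N}\sum_i\chi_i\Big)^2=\frac1N\sum_iE\chi_i^2\le\kappa e^{2L}\sum_ta_t\to0.$$
Combining this with Step 1 and summing over the rotations gives the expansion.

*Step 4: the variance estimate.* The increment $w_t-w_{t-1}$ is the integral of $\lambda_te^{\Lambda(s)}$ over $I_t$, and similarly for $\widehat w$. Also $|\widehat\Lambda-\Lambda|\le\bar d$. So (4) gives $|U(\widehat w,A)-U(w,A)|\le C\bar d$. Together with Step 3, this shows that
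$$\frac1n\sum_iE\{U_i(\widehat w,A_i)-\mu-\varphi_i\}^2\to0.$$
By (5), $|\varphi|\le e^L$. Chebyshev's inequality then gives $\widehat s^{\,2}-\operatorname{Var}(\varphi)\to0$ in probability. Lindeberg's theorem and Slutsky's lemma finish the proof. ∎

### Proof of Proposition 1

Put $c=1-e^{-L/T}$, so that $1/(2T)\le c\le L/T$. Write each candidate score as $1-cg$. Then $0\le g\le1$, and the upper level sets of $g$ are halfspaces. Let $g_0$ correspond to $\pi_t$.

The least squares fit $\widehat g$ minimizes the training average of
$$\ell_g=c\,\Delta_{t-1}g^2-2(\Delta_{t-1}-\Delta_t)g.$$
We have $\mathbb P(\ell_g-\ell_{g_0})=c\,\mathbb P\Delta_{t-1}(g-g_0)^2$. With $\mathbb P_N$ denoting the training average, it follows that
$$c\,\mathbb P\Delta_{t-1}(\widehat g-g_0)^2\le2\sup_g|(\mathbb P_N-\mathbb P)\ell_g|.$$

Both $g$ and $g^2$ are averages of indicators of halfspaces. The expected number of training dropouts at visit $t$ is at most $Nc$. Symmetrization and Fact 3 therefore bound the expected supremum by a constant times $c\sqrt{v/N}+\sqrt{vc/N}$.

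Since $\Pi_{t-1}\ge e^{-L}$, we obtain $E(\widehat g-g_0)^2\lesssim e^L\sqrt{vT/N}$. Take square roots, multiply by $c\le L/T$, and sum over $t$. ∎
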